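# The Power of Width in Deep ReLU Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks of fixed width reproduce free knot linear splines with a comparable number of parameters, and they attain the best network rates on the classical smoothness classes. This suggests that nothing is lost by fixing the width and spending all parameters on depth. This article shows that half of the approximation order can be lost, even for univariate functions.

For every $r>0$ and $1\le p\le\infty$, we construct a function in $L_p[0,1]$ that is approximated to accuracy $O(n^{-r})$ by ReLU networks with $n$ nonzero parameters. Its best rate at any sufficiently large fixed width is $n^{-r/2}$, up to logarithms. Fully connected networks, whatever their shape, do no better than $n^{-2r/3}$, again up to logarithms. Moreover, the approximation classes of fully connected networks of width at most $n^\alpha$ increase strictly with $\alpha\in(0,1/4]$.

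The lower bounds place no restriction on the weights. At fixed width they also hold for tanh, GELU, and the other usual activation functions. They rest on a rank inequality for the Taylor coefficients of the level crossings of a narrow network.

**AMS subject classification:** 41A25, 41A46, 68T07, 68Q17, 03C64

**Key Words:** neural networks, ReLU, width, sparsity, approximation classes, lower bounds

## 1 Introduction

A theory of approximation by neural networks should say which functions can be approximated at a given rate in the number $n$ of parameters. Before such a theory can be attempted, one needs to know whether the answer depends on how the parameters are arranged. It certainly depends on depth, since deep networks produce exponentially many more breakpoints than shallow ones [14]. The present article asks whether it also depends on width, once depth is unrestricted.

Much of the evidence suggests that it does not. Daubechies, DeVore, Foucart, Hanin, and Petrova [5] proved that networks of fixed width produce every linear spline with $n$ free knots using $O(n)$ parameters, and they based their approximation classes on such networks. Fixed width was also found to give optimal or nearly optimal network rates on Hölder, Sobolev, and Besov balls [12, 17, 18]. A parallel theory [7] defines approximation classes through networks of arbitrary shape with $n$ nonzero weights. The classical smoothness spaces give no reason to expect the two theories to differ.

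The corresponding question about expressiveness was raised by Lu, Pu, Wang, Hu, and Wang [8]: are there wide networks that no narrow network of comparable size can emulate? Their lower bound compares two architectures whose numbers of parameters have the same order. In the other direction, Vardi, Yehudai, and Shamir [15] showed that a univariate network of width $W$, depth $L$, and weights at most $B$ can be approximated to accuracy $\varepsilon$, off a small set, by a network of fixed width with $O(W^2L^2\log(BW/\varepsilon))$ parameters.

To our knowledge, no lower bound has ruled out that every univariate network with $n$ parameters is *equal* to a network of fixed width with $O(n)$ parameters. The usual tools cannot do so. Both families have on the order of $n$ degrees of freedom, exponentially many breakpoints, and VC dimension of order $n^2$ (see [2]).

We show that a nearly quadratic increase is necessary. Theorem 4.1 gives a function produced with $n$ nonzero parameters that cannot be approximated, even to a fixed relative error, by a network of width $w$ with $N$ parameters unless
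$$Nw^2\ \ge\ c\,n^2/\log^5 n .$$
Theorem 5.1 treats fully connected networks. When $L\ge W^2\log W$, dividing the width by $t$ forces the number of parameters to grow by a factor of at least $ct^2$.

In §6 we deduce that the approximation classes depend on the width. For each $r>0$, a single function has the following errors, up to logarithmic factors.

| Networks with $n$ parameters | Error of best approximation |
|---|---|
| arbitrary sparse networks | at most $n^{-r}$ |
| fully connected, any width and depth | at least $n^{-2r/3}$ |
| any sufficiently large fixed width | of order $n^{-r/2}$ |

The target functions are combs with exponentially many thin teeth. The position of each tooth is a polynomial in some of the weights $\theta$ of a wide network. A narrow competitor may choose its own weights to depend on $\theta$ in any way, but it must move all its level crossings with the teeth. We prove that, after a change of coordinates in each layer, the Taylor coefficients of order $k$ of these crossings are polynomials of degree $k$ in only $O(Nw^2)$ quantities. Products of many such coefficients therefore satisfy linear relations, and the teeth violate these relations.

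Several ingredients are borrowed. Bounding the dimension of a space of products is the method of Shoup and Smolensky [11], used also by Raz [10] for arithmetic circuits of small depth. Letting part of the input address other data is familiar from formula lower bounds in the style of Nechiporuk [9]. The extraction of digits by a network goes back to [3].

As in [5], the size of the weights is not restricted. We discuss the role of this convention, and what remains open, in §7.

## 2 Preliminaries and notation

**Definition 2.1.** A network of depth $\ell$ with activation $\rho$ produces the function
$$A^{(\ell)}\circ\rho\circ A^{(\ell-1)}\circ\cdots\circ\rho\circ A^{(0)}:\mathbb R\to\mathbb R,$$
where the $A^{(j)}$ are affine and $\rho$ acts coordinatewise. Its width is the largest dimension of a hidden layer. Unless stated otherwise, $\rho(y)=\mathrm{ReLU}(y)=y_+$. We denote by

- $\Upsilon^{W,L}$ the set of outputs of networks of width $W$ and depth $L$;
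- $\mathcal N_N^w$ the set of outputs of networks of width at most $w$ and any depth, with at most $N$ nonzero weights and biases;
- $\mathcal N_N$ the union of the sets $\mathcal N_N^w$ over all $w$.

The number of parameters of $\Upsilon^{W,L}$ is $n(W,L)=(L-1)W(W+1)+3W+1$, and $\Upsilon^{W,L}\subset\mathcal N^W_{n(W,L)}$. A nonconstant element of $\mathcal N_N$ has depth at most $N$, since none of its weight matrices vanishes.

We write $\|\cdot\|_p$ for the norm of $L_p[0,1]$, which is read as $C[0,1]$ when $p=\infty$. The letters $c,C$ denote positive constants that may change at each occurrence. They are absolute except in §6.

A bounded number of ReLU neurons can pass a number to the next layer, or compute an absolute value, a maximum, or a minimum. They can also act as a *gate*:
$$\epsilon y=(y+M\epsilon-M)_+-(-y+M\epsilon-M)_+,\qquad \epsilon\in\{0,1\},\quad |y|\le M. \tag{2.1}$$

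Given finitely many disjoint intervals $J_q=[\xi_q-\delta,\xi_q+\delta]\subset(0,1)$, $q\in Q$, the associated *comb* is
$$f(x)=\sum_{q\in Q}\bigl(1-|x-\xi_q|/\delta\bigr)_+ .$$
We say that a continuous function $S$ *resolves* an interval $J$ if $S(J)\supset[1/3,2/3]$.

**Lemma 2.2.** *If $S$ resolves fewer than half of the intervals $J_q$, then*
$$\|f-S\|_p\ge\tfrac1{36}\|f\|_p,\qquad 1\le p\le\infty. \tag{2.2}$$

**Proof:** On an unresolved interval, either $S>1/3$ throughout or $S<2/3$ throughout. In both cases $|f-S|\ge1/6$ on one sixth of that interval. Thus $|f-S|\ge 1/6$ on a set of measure at least $|Q|\delta/6$. On the other hand, $\|f\|_\infty=1$ and $\|f\|_p^p\le|Q|\delta$ for finite $p$. $\square$

We call an activation *tame* if it is continuous and definable in an o-minimal expansion of the real field. This includes the logistic function, tanh, softplus, ELU, and SiLU [16], as well as GELU [13]. A reader interested only in ReLU may replace "definable" by "semialgebraic" everywhere.

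We use the following standard facts [6, Chapters 3, 6, 7]:

- Sets described by first order formulas in definable sets are definable.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- Finitely many definable sets and maps admit a common finite decomposition into $C^k$ cells on which the maps are $C^k$.

In particular, a definable set with empty interior has measure zero, and a tame activation is $C^k$ off a finite set.

A *slab* is a set $U\times(0,\delta_0)$, where $U$ is a nonempty open box and $\delta_0>0$.

**Lemma 2.3.** **(i)** *If finitely many definable sets cover a slab, then one of them contains a smaller slab. A definable map on a slab is $C^k$ on a smaller slab.*

**(ii)** *Let $g(u,\delta)$ be definable and $C^k$ on a slab, with $g(u,\delta)\to0$ as $\delta\to0$ for every $u$. Then, on a smaller slab, all derivatives of $g$ in $u$ of order at most $k$ tend to zero pointwise as $\delta\to0$.*

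**Proof:** For (i), take a cell decomposition adapted to the slab and the data. Over an open cell of $U$, the lowest cell of the slab has the form $\{0<\delta<\varphi(u)\}$ with $\varphi$ positive and continuous. This cell contains a slab.

For (ii), it suffices to treat one first derivative $g'$ and iterate. The limit $\gamma(u)=\lim_{\delta\to0}g'(u,\delta)$ is definable, so one of the sets $\{\gamma=0\}$, $\{\gamma>0\}$, $\{\gamma<0\}$ contains a box. Suppose that the second does. Then $\gamma>a>0$ on a smaller box, because $\min(\gamma,1)$ is continuous on some box. By (i), we have $g'>a$ on a slab over part of this box. The mean value theorem now contradicts $g\to0$. The third case is excluded in the same way. $\square$

## 3 Narrow networks cannot follow too many moving points

In this section, we fix integers $k\ge2$ and $s\ge1$ and put $D:=ks$.

An *architecture* consists of a tame activation, a depth $\ell$, layer dimensions at most $w$, and $N$ positions at which weights and biases may be nonzero. Its outputs are denoted by $S_\eta$, $\eta\in\mathbb R^N$. We attach to it the number
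$$V:=\begin{cases}2Nw^2,&\text{for ReLU},\\ (\ell+1)\,w\,(k+1)^{w^2+2w},&\text{for any other tame activation}.\end{cases} \tag{3.1}$$

Let $g=(g_q)_{q\in Q}$ be a finite family of power series in $z=(z_1,\dots,z_m)$, and write $[z^\alpha]g_q$ for their coefficients. We define a matrix $\mathbf M(g)$ whose rows are indexed by $q$ and whose columns are indexed by the $s$-tuples of multi-indices of order $k$:
$$\mathbf M(g)_{q,(\alpha_1,\dots,\alpha_s)}:=\prod_{i=1}^s[z^{\alpha_i}]g_q,\qquad|\alpha_1|=\dots=|\alpha_s|=k .$$
All of our lower bounds follow from the next theorem.

**Theorem 3.1.** *Let $\xi=(\xi_q)_{q\in Q}$ be polynomials of degree at most $k$ on $\mathbb R^m$, and let $\Lambda\ge120$. Suppose that every submatrix of $\mathbf M(\xi)$ formed by at least half of its rows has rank at least $(\Lambda/(8e))^D$. Fix an architecture with*
$$V<D\Lambda/120. \tag{3.2}$$
*Then, for almost every $\theta\in\mathbb R^m$ and all sufficiently small $\delta>0$, every output $S_\eta$ resolves fewer than half of the intervals*
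$$J_q(\theta,\delta):=[\xi_q(\theta)-\delta,\ \xi_q(\theta)+\delta],\qquad q\in Q.$$

We first establish the rank inequality in §3.1 and then prove the theorem in §3.2.

### 3.1 Chains and their roots

Let $N_j\le w^2+w$ be the number of parameters in $A^{(j)}$, so that $\sum_{j=0}^\ell N_j=N$. Fix vectors of formal power series $\zeta_j(z)\in\mathbb R[[z]]^{N_j}$ with $\zeta_j(0)=0$. They will describe how the weights of the narrow network move, and they are otherwise arbitrary.

A *chain* is a list of polynomial maps
$$G_j:\mathbb R^w\times\mathbb R^{N_j}\to\mathbb R^w,\qquad G_j(0,0)=0,\qquad j=0,\dots,\ell .$$
It is *bi-affine* if every $G_j(y,v)$ is affine in each of $y$ and $v$ separately. Let $\Psi(y,z)$ be the first coordinate of
$$G_\ell(\cdot,\zeta_\ell(z))\circ\cdots\circ G_0(\cdot,\zeta_0(z))\,(y).$$
The chain is *regular* if $\partial_{y_1}\Psi(0,0)\ne0$. In this case there is a unique power series $g(z)$ with $g(0)=0$ and $\Psi(g(z)\mathbf e_1,z)=0$, where $\mathbf e_1=(1,0,\dots,0)$. We call $g$ the *root* of the chain.

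**Lemma 3.2.** *Let $g=(g_q)$ be the roots of finitely many regular chains, all with the same $\zeta_0,\dots,\zeta_\ell$. Then*
$$\operatorname{rank}\mathbf M(g)\le\binom{V+D}{D},$$
*where $V$ is the second number in (3.1). If all the chains are bi-affine, one may use the first number instead.*

**Proof:** We may assume that all the matrices $\partial_yG_j(0,0)$ are invertible. Indeed, replacing $G_j$ by $G_j+\varepsilon y$ achieves this for small $\varepsilon\neq0$ and keeps a chain regular, and bi-affine if it was so. The coefficients of the roots are continuous in $\varepsilon$, and an upper bound on rank passes to limits.

We next bring one chain to a normal form. Write $y=(y_1,y')$, and let $h(y')$ be the series with $h(0)=0$ and $\Psi((h(y'),y'),0)=0$. Define invertible formal maps
$$Z_{-1}(y):=(y_1+h(y'),y'),\qquad Z_j:=G_j(\cdot,0)\circ Z_{j-1},$$
and set
$$X_j(y,v):=Z_j^{-1}\bigl(G_j(Z_{j-1}(y),v)\bigr).$$
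The map $Z_{-1}$ fixes the first coordinate axis pointwise. The first coordinate of $Z_\ell$ vanishes when $y_1=0$ and has a nonzero $y_1$-derivative at the origin, so it equals $y_1$ times a unit. Hence the root is determined by
$$\Bigl[X_\ell(\cdot,\zeta_\ell(z))\circ\cdots\circ X_0(\cdot,\zeta_0(z))\,(g\,\mathbf e_1)\Bigr]_1=0. \tag{3.3}$$

Since $X_j(y,0)=y$, we can write
$$X_j(y,v)=y+\sum_{\beta}\sum_{\gamma\neq0}\mathbf c_{j,\beta,\gamma}\,y^\beta v^\gamma,\qquad \mathbf c_{j,\beta,\gamma}\in\mathbb R^w. \tag{3.4}$$
Only terms with $|\beta|+|\gamma|\le k$ affect $g$ through order $k$. They contain at most $(\ell+1)w(k+1)^{w^2+2w}$ scalar coefficients. In the bi-affine case, all the $Z_j$ are linear. Then only terms with $|\beta|\le1$ and $|\gamma|=1$ occur, and they contain $Nw(w+1)\le2Nw^2$ coefficients. In either case, let $\mathbf c$ be the list of these at most $V$ numbers.

Now regard the entries of $\mathbf c$ as indeterminates, and discard all terms of order greater than $k$ in $z$. Consider the ring
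$$\mathcal R:=\Bigl\{\sum_{|\alpha|\le k}p_\alpha(\mathbf c)z^\alpha:\ p_\alpha\text{ is a polynomial of degree at most }|\alpha|\Bigr\}.$$
Because $\gamma\ne0$ in (3.4), every coordinate of $\mathbf c_{j,\beta,\gamma}\zeta_j(z)^\gamma$ belongs to $\mathcal R$ and vanishes at $z=0$. Thus (3.3) has the form $g=\sum_{i\ge0}r_i\,g^i$, where $r_i\in\mathcal R$ and $r_i(0)=0$. Iterating this equation from $g=0$ fixes one more order at each step and never leaves $\mathcal R$. Therefore
$$[z^\alpha]g=p_\alpha(\mathbf c),\qquad\deg p_\alpha\le|\alpha|\le k .$$

The polynomials $p_\alpha$ depend on the $\zeta_j$ but not on the chain. Each column of $\mathbf M(g)$ therefore lists the values of one polynomial of degree at most $D$ at the points $\mathbf c$ of the various chains. The space of such polynomials has dimension at most $\binom{V+D}{D}$. $\square$

### 3.2 Proof of Theorem 3.1

If the conclusion holds at $\theta$ for one $\delta$, it holds for all smaller $\delta$. The set of $\theta$ at which it holds for no $\delta$ is definable. We suppose that this set contains an open box $U$ and derive a contradiction.

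By Lemma 2.3(i) and definable selection, there are a set $Q'\subset Q$ with $|Q'|\ge|Q|/2$ and a definable map $\eta(\theta,\delta)$ on a slab such that $S_{\eta(\theta,\delta)}$ resolves $J_q(\theta,\delta)$ for all $q\in Q'$. For each level $\lambda\in(1/3,2/3)$, we select definably a point $y_q(\theta,\lambda,\delta)$ with
$$S_{\eta(\theta,\delta)}\bigl(y_q(\theta,\lambda,\delta)\bigr)=\lambda,\qquad|y_q(\theta,\lambda,\delta)-\xi_q(\theta)|\le\delta. \tag{3.5}$$

Partition $\mathbb R$ into finitely many points and open intervals so that the activation is $C^k$ on each interval. For ReLU, use the single point $0$. By Lemma 2.3, we may pass to a slab in the variables $((\theta,\lambda),\delta)$ on which the following hold for every $q\in Q'$:

1. The maps $\eta$ and $y_q$ are $C^k$.
2. At the input $y_q$, the argument of each neuron stays in a fixed member of the partition.
3. The $\theta$-derivatives of $y_q-\xi_q$ of order at most $k$ tend to zero as $\delta\to0$.

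For each $q$, modify the network as follows. If the argument of a neuron stays at a single point, replace its activation by the constant value taken there. Otherwise, restrict its activation to the relevant open interval. The modified network $\widetilde S_q(x,\eta)$ is a composition of $C^k$ maps near the points under consideration, and it still satisfies (3.5). Since $\eta$ does not depend on $\lambda$, differentiation in $\lambda$ gives
$$\partial_x\widetilde S_q\cdot\partial_\lambda y_q=1. \tag{3.6}$$

Fix $(\theta_0,\lambda_0,\delta)$ in the slab. Let $\zeta_j(z)$ be the Taylor polynomial of degree $k$ of the part of $\eta(\theta_0+z,\delta)-\eta(\theta_0,\delta)$ that belongs to $A^{(j)}$. These polynomials do not depend on $q$.

Pad the input, the output, and all layers of $\widetilde S_q$ with zeros to dimension $w$. Expand each layer to degree $k$ about its current input and parameters, and subtract its current output. The result is a chain, which is regular by (3.6). For ReLU it is bi-affine, because each modified activation is zero or the identity. By (3.5), its root agrees through order $k$ with the Taylor expansion of
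$$y_q(\theta_0+z,\lambda_0,\delta)-y_q(\theta_0,\lambda_0,\delta).$$

We apply Lemma 3.2 and let $\delta\to0$. By property 3, the coefficients of order $k$ converge to those of $\xi_q(\theta_0+z)$. These equal the coefficients of order $k$ of $\xi_q(z)$, since $\deg\xi_q\le k$. Hence the rows of $\mathbf M(\xi)$ indexed by $Q'$ have rank at most
$$\binom{V+D}{D}\le\Bigl(e\bigl(1+\tfrac VD\bigr)\Bigr)^D<\Bigl(\frac{e\Lambda}{60}\Bigr)^D<\Bigl(\frac{\Lambda}{8e}\Bigr)^D. \tag{3.7}$$
Here we used (3.2), $\Lambda\ge120$, and $8e^2<60$. This contradicts the hypothesis. $\square$

## 4 Fixing the width can square the number of parameters

We now apply Theorem 3.1 to a comb that is cheap for a sparse network.

**Theorem 4.1.** *For every sufficiently large $n$, there is a comb $f\in\mathcal N_n$ such that*
$$\|f-S\|_p\ge\tfrac1{36}\|f\|_p,\qquad1\le p\le\infty,$$
*in each of the following cases:*

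**(i)** *$S\in\mathcal N_N^w$ and $Nw^2\le c\,n^2/\log^5n$;*

**(ii)** *$S\in\Upsilon^{w,\ell}$ and $n(w,\ell)\le c\,n^{3/2}/\log^4n$.*

*Moreover, $f\in\Upsilon^{W_0,n^2}$ for an absolute constant $W_0$.*

The last assertion shows that, at fixed width, the exponent $2$ is exact for this function. Before giving the proof, we describe a construction that will also be used in §5.

### 4.1 Networks that produce combs

Fix integers $R\ge2$ and $B\ge1$. Let $T:[0,1]\to[0,1]$ be the sawtooth function that takes the values $0,1,0,1,\dots$ at the points $j/(2R)$, $j=0,\dots,2R$. It maps each of the intervals
$$E_d:=\Bigl[\frac{2d}{2R},\frac{2d+1}{2R}\Bigr],\qquad d=0,\dots,R-1,$$
increasingly onto $[0,1]$. Let $\chi(x)$ be the distance from $x$ to $\bigcup_dE_d$.

The $4R$ neurons $(4Rx-j)_+$, $0\le j<4R$, together with the constants, span all linear splines on $[0,1]$ with knots at multiples of $1/(4R)$. One layer therefore computes $T$, $\chi$, and, for each $d$, a function equal to $1$ on $E_d$ and to $0$ on the other intervals $E_{d'}$.

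Put $x_t:=T^{\circ t}(x)$ and $\tau:=(2R)^{-B}$. For $q\in Q:=\{0,\dots,R-1\}^B$, define
$$I_q:=\{x:\ x_t\in E_{q_t}\text{ for }0\le t<B\}.$$
These are disjoint intervals $[a_q,a_q+\tau]$. On $I_q$, the network reads the digits of $q$ exactly, and $x_B=(x-a_q)/\tau$.

Suppose that a network uses these digits to compute a function $P$ that equals a constant $P_q\in[-1/4,1/4]$ on each $I_q$. After truncating, we may assume that $|P|\le1/4$ everywhere. Set
$$\Phi(x):=\bigl|x_B-\tfrac12-P(x)\bigr|+\sum_{t<B}\chi(x_t),\qquad \xi_q:=a_q+\tau\bigl(\tfrac12+P_q\bigr). \tag{4.1}$$

**Lemma 4.2.** *If $0<\delta<\tau^2/4$, then $(1-\tau\Phi/\delta)_+$ is the comb with intervals $[\xi_q-\delta,\xi_q+\delta]$, $q\in Q$.*

**Proof:** On $I_q$ we have $\tau\Phi(x)=|x-\xi_q|$, and $\xi_q$ lies in the middle half of $I_q$.

If $x$ belongs to no $I_q$, then $\chi(x_t)>0$ for some $t<B$. The point $x_t$ is at distance $\chi(x_t)$ from an endpoint of some $E_d$, and $T^{\circ(B-t)}$ sends that endpoint to $0$ or $1$. Since $T$ has Lipschitz constant $2R$, the point $x_B$ is within $\chi(x_t)/\tau$ of $\{0,1\}$. Thus
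$$\Phi(x)\ge\bigl(\tfrac14-\chi(x_t)/\tau\bigr)_++\chi(x_t)\ge\tau/4,$$
and $(1-\tau\Phi(x)/\delta)_+=0$. $\square$

We shall also need the following estimate, which follows from $(s/e)^s\le s!\le s^s$:
$$(s!)^{k-1}\ge\Bigl(\frac s{2e}\Bigr)^{ks}\qquad\text{whenever }s\le2^k. \tag{4.2}$$

### 4.2 Proof of Theorem 4.1

Let $k\ge7$, $s:=2^k$, $R:=2$, and $B:=(k-1)ks$. We read $q\in\{0,1\}^B$ as a list of integers $\kappa_{h,j}\in\{0,\dots,s-1\}$, where $1\le h<k$ and $0\le j<s$. For each $h$, the numbers $K_{h,j}:=s\kappa_{h,j}+j$ are distinct. Let $\pi_h(j)\in\{0,\dots,s-1\}$ be the position of $K_{h,j}$ when they are listed in increasing order. For $\theta\in\Theta:=(0,\frac1{4s})^{ks}$, define
$$P_q(\theta):=\sum_{j_1=0}^{s-1}\theta_{1,j_1}\theta_{2,j_2}\cdots\theta_{k,j_k},\qquad j_{h+1}:=\pi_h(j_h), \tag{4.3}$$
and let $\xi_q(\theta)$ be given by (4.1).

**The sparse network.** We compute $x_0,\dots,x_B$ in $O(\log B)$ rounds. Suppose that $x_t$ is known for the multiples $t$ of $2^{i+1}$. We carry these values forward and, in parallel, apply $T^{\circ2^i}$ to each of them. This uses $O(B)$ weights and yields $x_t$ for the multiples of $2^i$. All rounds together use $O(k^3s)$ weights. Another $O(B)$ weights give the numbers $K_{h,j}$ and $\sum_t\chi(x_t)$.

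Start with the vector $u=(\theta_{1,j})_j$. For $h=1,\dots,k-1$, sort the two vectors $(K_{h,j}+u_j)_j$ and $(K_{h,j})_j$, and subtract the results. Since $0\le u_j<1$, this moves $u_j$ to position $\pi_h(j)$. Then multiply the entry in each position $j$ by the weight $\theta_{h+1,j}$. At the end, the entries of $u$ add up to $P_q(\theta)$.

By [1], $s$ numbers can be sorted by $O(\log s)$ layers of disjoint comparators, each of which outputs a minimum and a maximum. This part of the network therefore has $O(k^2)$ layers. Each layer needs $O(ks)$ weights, including those that carry the $K_{h,j}$. By Lemma 4.2, the comb is produced with at most $C_1k^3s$ nonzero parameters.

We take the largest $k$ with $C_1k^32^k\le n$. Then $k\asymp\log n$ and $s\asymp n/\log^3n$.

**The rank.** Any tuple $\pi'=(\pi_1',\dots,\pi_{k-1}')$ of permutations determines $s$ monomials as in (4.3), and hence a column of $\mathbf M(\xi)$. The entry of this column in row $q$ is $\tau^s$ if $q$ gives rise to $\pi'$, and zero otherwise. The rank of a set of rows is thus at least the number of distinct tuples to which they give rise.

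For uniformly distributed $q$, the permutations $\pi_h$ are independent. A prescribed value of $\pi_h$ requires the $\kappa_{h,j}$ to be nondecreasing in a prescribed order. Its probability is therefore at most $\binom{2s-1}{s}s^{-s}\le2^s/s!$. By (4.2), any half of the rows has rank at least
$$\frac12\Bigl(\frac{s!}{2^s}\Bigr)^{k-1}\ge\frac12\Bigl(\frac s{4e}\Bigr)^D\ge\Bigl(\frac s{8e}\Bigr)^D .$$
Theorem 3.1 applies with $\Lambda=s$.

**The lower bounds.** There are finitely many ReLU architectures with $\ell\le N$ and
$$Nw^2<ks^2/240. \tag{4.4}$$
Choose $\theta\in\Theta$ and $\delta<\tau^2/4$ for which the conclusion of Theorem 3.1 holds for all of them. Since $ks^2\asymp n^2/\log^5n$, Lemma 2.2 proves (i).

For (ii), suppose that $S\in\Upsilon^{w,\ell}$ resolves at least half of the intervals and that $N:=n(w,\ell)\le n^2$. Then (4.4) fails. Choose a level in $(1/3,2/3)$ that is not the value of a constant piece of $S$. This level is attained at least $2^{B-1}$ times, and at most once on each linear piece. Each layer multiplies the number of pieces by at most $w+1$, so $(w+1)^\ell\ge2^{B-1}$.

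As $w\le n^2$, we obtain $\ell\ge cks$. In particular $\ell\ge2$ for large $n$, so $N\ge w^2\ell/2$. Consequently
$$N^2\ge\tfrac12Nw^2\ell\ge ck^2s^3\ge c\,n^3/\log^7n .$$
Together with Lemma 2.2, this proves (ii).

**The narrow network.** A network of bounded width can keep $x$ and a bounded number of other values. In one *pass* of $O(B)$ layers, it regenerates the digits and presents $K_{h,0},\dots,K_{h,s-1}$ in turn. For integers $a,b$, the tests $a=b$ and $a<b$ are computed by $(1-|a-b|)_+$ and $(b-a)_+-(b-a-1)_+$.

Given $j_h$, one pass selects $K_{h,j_h}$ by means of (2.1). A second pass counts the smaller numbers $K_{h,j}$, which gives $j_{h+1}$. A further $O(s)$ gated steps multiply the running product by $\theta_{h+1,j_{h+1}}$. Hence (4.3) is evaluated in $O(skB)=O(n^2/\log^3n)$ layers. By Lemma 4.2, this produces the same comb. $\square$

**Remark 4.3.** The weights of the sparse network can be taken to be rational numbers with at most $n^C$ bits. The proof is given in the Appendix.

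## 5 Width matters for fully connected networks

The advantage of width is not confined to sparse networks. It persists when every entry of every weight matrix is counted.

**Theorem 5.1.** *For all $W,L\ge C$, there is a comb $f\in\Upsilon^{W,L}$ such that (2.2) holds for every $S\in\mathcal N_N^w$ with*
$$Nw^2\le c\,W^2L\,\min\Bigl\{W^2,\frac L{\log L}\Bigr\}.$$

In particular, suppose that $L\ge W^2\log W$ and that $\Upsilon^{W,L}$ lies in the $L_p$ closure of $\Upsilon^{w,\ell}$. Then
$$n(w,\ell)\ge c\,(W/w)^2\,n(W,L).$$
For fixed $w$, the necessary increase in the number of parameters is unbounded whenever $W$ and $L$ both tend to infinity, however slowly.

**Proof:** Let $R\ge2$ be a power of two. Let $H$ be an $R\times R$ Hadamard matrix, so that its entries are $\pm1$ and $HH^\top=R\,I$. Let $s\le\min\{R^2,2^k\}$, $D=ks$, and $B:=4D$.

We read $q$ as a list of four digits for each pair $(h,j)$, where $1\le h\le k$ and $1\le j\le s$. Two of these digits are called $a_{h,j}$ and $b_{h,j}$. The other two form an index $i_{h,j}\in\{0,\dots,R-1\}^2$.

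Take parameters $\theta_{h,j,i}\in(0,\frac1{4s})$. Starting from $v^{(0)}:=(1,\dots,1)\in\mathbb R^R$, define
$$u^{(h)}:=\sum_{j=1}^s\theta_{h,j,i_{h,j}}\,v^{(h-1)}_{a_{h,j}}\,\mathbf e_{b_{h,j}},\qquad v^{(h)}:=Hu^{(h)}. \tag{5.1}$$
By induction, $\|v^{(h)}\|_{\ell_\infty}\le\|u^{(h)}\|_{\ell_1}\le1/4$ for $h\ge1$. Let $P_q(\theta)$ be the sum of the coordinates of $u^{(k)}$. Explicitly,
$$P_q(\theta)=\sum_{j_1,\dots,j_k}\ \prod_{h=1}^k\theta_{h,j_h,i_{h,j_h}}\ \prod_{h=1}^{k-1}H\bigl(a_{h+1,j_{h+1}},b_{h,j_h}\bigr). \tag{5.2}$$
Again, $\xi_q(\theta)$ is given by (4.1).

**The network.** Each term of (5.1) requires $O(1)$ layers of width $O(R)$. We read its four digits, with $i_{h,j}=(i',i'')$. Gates select $v^{(h-1)}_{a_{h,j}}$ and place it in coordinate $i'$ of an otherwise zero vector. To this vector we apply the $R\times R$ weight matrix that has $\theta_{h,j,(d,d')}$ in row $d'$ and column $d$. Further gates select coordinate $i''$ of the result and add it to coordinate $b_{h,j}$ of $u^{(h)}$.

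Multiplication by $H$ takes one layer. By Lemma 4.2, the comb therefore belongs to $\Upsilon^{C_2R,\,C_2D}$ for an absolute integer $C_2$.

**The rank.** Choose indices $\iota=(\iota_{h,j})$ and permutations $\pi=(\pi_1,\dots,\pi_{k-1})$ of $\{1,\dots,s\}$. The $s$ monomials $\prod_h\theta_{h,j_h,\iota_{h,j_h}}$, with $j_{h+1}=\pi_h(j_h)$, determine a column of $\mathbf M(\xi)$. By (5.2), its entry in row $q$ is $\tau^s$ times
$$m_q(\iota,\pi):=\mathbf 1_{\{i=\iota\}}\prod_{h=1}^{k-1}\prod_{j=1}^sH\bigl(a_{h+1,\pi_h(j)},b_{h,j}\bigr).$$
Every vector $m_q$ has squared Euclidean norm $\nu:=(s!)^{k-1}$.

Put $\Gamma:=|Q|^{-1}\sum_qm_qm_q^\top$. To compute the entry of $\Gamma$ at $((\iota,\pi),(\iota',\pi'))$, first average over the digits $b$. Orthogonality of the rows of $H$ forces $a_{h+1,\pi_h(j)}=a_{h+1,\pi'_h(j)}$ for all $h,j$. Averaging over the remaining digits then gives
$$\Gamma_{(\iota,\pi),(\iota',\pi')}=\mathbf 1_{\{\iota=\iota'\}}R^{-2D}\prod_{h=1}^{k-1}R^{\operatorname{cyc}(\pi_h^{-1}\pi_h')-s},$$
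where $\operatorname{cyc}$ denotes the number of cycles. The sum of $t^{\operatorname{cyc}}$ over the permutations of $s$ letters is $t(t+1)\cdots(t+s-1)$. Since $s\le R^2$, the Frobenius norm of $\Gamma$ satisfies
$$\|\Gamma\|_F^2=R^{-2D}\,\nu\prod_{j=0}^{s-1}\Bigl(1+\frac j{R^2}\Bigr)^{k-1}\le R^{-2D}\,\nu\,2^D .$$

Let $|Q'|\ge|Q|/2$ and $\Gamma':=|Q|^{-1}\sum_{q\in Q'}m_qm_q^\top$. Then $\operatorname{tr}\Gamma'\ge\nu/2$. Also $\|\Gamma'\|_F\le\|\Gamma\|_F$, because both $\Gamma'$ and $\Gamma-\Gamma'$ are positive semidefinite. The Cauchy–Schwarz inequality for the eigenvalues of $\Gamma'$, followed by (4.2), yields
$$\operatorname{rank}\Gamma'\ge\frac{(\operatorname{tr}\Gamma')^2}{\|\Gamma'\|_F^2}\ge\frac{R^{2D}\nu}{4\cdot2^D}\ge\Bigl(\frac{R^2s}{8e}\Bigr)^D .$$
Thus Theorem 3.1 applies with $\Lambda=R^2s$, provided that this number is at least $120$.

**The choice of sizes.** Let $R$ be the largest power of two not exceeding $W/C_2$, and set
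$$L':=\lfloor L/C_2\rfloor,\qquad s:=\min\Bigl\{R^2,\Bigl\lfloor\frac{L'}{2\log_2L'}\Bigr\rfloor\Bigr\},\qquad k:=\lfloor L'/s\rfloor. \tag{5.3}$$
For large $W$ and $L$, all the conditions above hold and $L'/2\le D\le L'$. Hence the comb lies in $\Upsilon^{W,L}$, and
$$D\Lambda\ge c\,W^2L\min\{W^2,L/\log L\}.$$
As in §4.2, we choose $\theta$ and $\delta$ for the finitely many ReLU architectures that satisfy (3.2) and $\ell\le N$. Lemma 2.2 completes the proof. $\square$

## 6 Approximation by wide and narrow networks

We now pass from expressiveness to rates of approximation. For a set $\mathcal S$ of functions, put
$$\sigma(f,\mathcal S)_p:=\inf_{S\in\mathcal S}\|f-S\|_p .$$
For a sequence $\mathcal X=(X_n)$ of such sets, the approximation class $\mathcal A^r(\mathcal X)_p$ consists of all $f$ with $\sigma(f,X_n)_p=O(n^{-r})$. We compare the following sequences:

- $\mathcal N:=(\mathcal N_n)$, the sparse networks;
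- $\Upsilon^{W}:=(\Upsilon^{W,n})$, the networks of fixed width $W$;
- $\Upsilon^{[\alpha]}$, where $\Upsilon_n^{[\alpha]}$ is the union of the sets $\Upsilon^{W,L}$ with $n(W,L)\le n$ and $W\le n^\alpha$.

Thus $\Upsilon^{[1]}$ comprises the fully connected networks of every shape. In this section, constants may depend on $r$, on $\beta$, and on a width that is declared fixed.

### 6.1 The power of width

**Theorem 6.1.** *Let $r>0$ and $1\le p\le\infty$.*

**(i)** *There is $f\in L_p[0,1]$ such that, for all large $n$,*
$$\sigma(f,\mathcal N_n)_p\le Cn^{-r},\qquad\sigma(f,\Upsilon_n^{[1]})_p\ge c\,(n\log^4n)^{-2r/3},$$
*and, for every fixed $W$ larger than an absolute constant,*
$$c\,(n\log^5n)^{-r/2}\le\sigma(f,\Upsilon^{W,n})_p\le Cn^{-r/2}.$$

**(ii)** *For every $0<\beta\le1/4$, there is $f\in\mathcal A^r(\Upsilon^{[\beta]})_p$ such that*
$$\sigma(f,\mathcal N_N^w)_p\ge c\,(Nw^2\log N)^{-r/(1+2\beta)},\qquad N\ge2,\quad 1\le w\le N.$$

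*Consequently, for every fixed $W$ and $0<\alpha<\beta\le1/4$,*
$$\mathcal A^r(\Upsilon^W)_p\subsetneq\mathcal A^r(\Upsilon^{[\alpha]})_p\subsetneq\mathcal A^r(\Upsilon^{[\beta]})_p\subset\mathcal A^r(\Upsilon^{[1]})_p\subsetneq\mathcal A^r(\mathcal N)_p .$$

**Proof:** In both parts we choose one comb for each $j\ge j_0$, with $j_0$ large. We move it affinely to $\Delta_j:=[2^{-j-1},2^{-j}]$, extend it by zero, and normalize it to obtain $f_j$ with $\|f_j\|_p=1$. Since a comb vanishes at $0$ and $1$, this only requires truncating the rescaled input to $[0,1]$, at the cost of $O(1)$ layers and weights. Set
$$f:=\sum_{j\ge j_0}2^{-jr}f_j .$$
The partial sum $F_J$ over $j\le J$ satisfies $\|f-F_J\|_p\le C2^{-Jr}$.

An affine change of the input and a scaling of the output preserve $\Upsilon^{w,\ell}$ and map $\mathcal N_N^w$ into $\mathcal N_{2N}^w$. Restricting to $\Delta_j$, we therefore have
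$$\|f-S\|_p\ge2^{-jr}/36 \tag{6.1}$$
whenever (2.2) holds for the $j$-th comb and the rescaled $S$.

For (i), take the comb of Theorem 4.1 with $n=2^j$. We run the networks for $f_{j_0},\dots,f_J$ one after another, carrying $x$ and the accumulated sum in additional channels, as in [5]. The sparse networks give $F_J\in\mathcal N_{C2^J}$. The narrow networks produce $F_J$ with bounded width and depth $C4^J$. This proves both upper bounds.

For the lower bounds, apply (6.1) with the smallest $j$ for which Theorem 4.1 covers the competing networks. For $\Upsilon^{W,n}$, this $j$ satisfies $2^j\le C(n\log^5n)^{1/2}$. For $\Upsilon_n^{[1]}$, it satisfies $2^j\le C(n\log^4n)^{2/3}$.

For (ii), take the comb of Theorem 5.1 with $W_j:=\lceil2^{\beta j}\rceil$ and $L_j:=\lceil2^{(1-2\beta)j}\rceil$. Placing the networks side by side produces $F_J$ with width $C2^{\beta J}$ and depth $C2^{(1-2\beta)J}$. Hence $F_J\in\Upsilon_n^{[\beta]}$ for $n\ge C2^J$, and so $f\in\mathcal A^r(\Upsilon^{[\beta]})_p$.

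Since $\beta\le1/4$, we have $\min\{W_j^2,L_j/\log L_j\}\ge c2^{2\beta j}/j$. Thus (6.1) holds for $S\in\mathcal N^w_N$ when $Nw^2\le c2^{(1+2\beta)j}/j$. The smallest such $j$ gives the stated bound.

The first two strict inclusions follow from (ii), applied with the exponents $\alpha$ and $\beta$ respectively. The last one follows from (i). $\square$

**Remark 6.2.** The same separations hold in $L_p([0,1]^d)$ for every fixed $d$. One takes the function $f(x_1)$ and restricts a competing network to the lines parallel to the first axis.

### 6.2 Other activation functions

The loss cannot be repaired by changing the activation. Let $\Upsilon_\rho^{W,L}$ be the analogue of $\Upsilon^{W,L}$ for the activation $\rho$.

**Theorem 6.3.** *Let $\rho$ be tame. The function in Theorem 6.1(i) can be chosen so that, in addition, for every fixed $W$,*
$$\sigma(f,\Upsilon_\rho^{W,n})_p\ge c\,n^{-r/2}(\log n)^{-C},\qquad n\ge2.$$
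*The function in Theorem 6.1(ii) with $\beta=1/4$ can be chosen so that, for every fixed $W$,*
$$\sigma(f,\Upsilon_\rho^{W,n})_p\ge c\,n^{-2r/3}(\log n)^{-C},\qquad n\ge2.$$

**Proof:** When choosing $\theta$ and $\delta$ for the $j$-th comb, include the finitely many fully connected $\rho$-architectures that satisfy (3.2). In both constructions $k\le Cj$; for the second, this follows from (5.3). By (3.1), the architecture of $\Upsilon_\rho^{W,n}$ has $V\le Cn\,j^{W^2+2W}$.

In the first construction $D\Lambda\ge c\,2^{2j}/j^5$, and in the second $D\Lambda\ge c\,2^{3j/2}/j$. We apply (6.1) with the smallest $j$ for which these estimates guarantee (3.2). $\square$

For each activation named in §2, the uniform closure of $\Upsilon_\rho^{3W,2L}$ on $[0,1]$ contains $\Upsilon^{W,L}$ [19, Theorem 1]. The second function of Theorem 6.3 is therefore approximated at the rate $n^{-r}$ by fully connected $\rho$-networks with $n$ parameters. So for each of these activations, networks of growing width are polynomially better than networks of fixed width with the same activation.

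## 7 What remains open

We have not characterized any of the classes $\mathcal A^r$. Theorem 6.1 shows that no single characterization can serve for all deep networks, even if logarithmic factors are ignored. In particular, membership in the fixed-width classes of [5] is a strictly stronger condition than approximation at the same rate by arbitrary sparse networks.

Our target functions are far from smooth, and their networks use large weights specified to polynomially many bits. The proof needs this, because it detects the positions of very thin teeth. It does not give a polynomial separation of the rates $n^{-r}$ for Lipschitz targets or for uniformly bounded weights.

Three further questions are not decided here:

- Do two sufficiently large *constant* widths give the same approximation classes?
- Can networks of a *constant* depth always be emulated at fixed width with a proportional number of parameters? By Theorem 5.1, the constant of proportionality would have to grow at least like $L/\log L$.
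- Are there functions that lose more than half of their approximation order when the width is fixed?

## References

[1] M. Ajtai, J. Komlós, E. Szemerédi, Sorting in $c\log n$ parallel steps, *Combinatorica* 3 (1983).

[2] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *J. Mach. Learn. Res.* 20 (2019).

[3] P. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, *Neural Comput.* 10 (1998).

[4] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[5] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova, Nonlinear approximation and (deep) ReLU networks, *Constr. Approx.* 55 (2022); arXiv:1905.02199.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[7] R. Gribonval, G. Kutyniok, M. Nielsen, F. Voigtlaender, Approximation spaces of deep neural networks, *Constr. Approx.* 55 (2022); arXiv:1905.01208.

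[8] Z. Lu, H. Pu, F. Wang, Z. Hu, L. Wang, The expressive power of neural networks: a view from the width, *NeurIPS* 2017; arXiv:1709.02540.

[9] E. I. Nechiporuk, On a Boolean function, *Dokl. Akad. Nauk SSSR* 169 (1966).

[10] R. Raz, Elusive functions and lower bounds for arithmetic circuits, *Theory Comput.* 6 (2010).

[11] V. Shoup, R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, *Comput. Complexity* 6 (1996/97).

[12] J. W. Siegel, Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces, *J. Mach. Learn. Res.* 24 (2023).

[13] P. Speissegger, The Pfaffian closure of an o-minimal structure, *J. Reine Angew. Math.* 508 (1999).

[14] M. Telgarsky, Benefits of depth in neural networks, *COLT* 2016.

[15] G. Vardi, G. Yehudai, O. Shamir, Width is less important than depth in ReLU neural networks, *COLT* 2022; arXiv:2202.03841.

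[16] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996).

[17] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, *COLT* 2018.

[18] D. Yarotsky, A. Zhevnerchuk, The phase diagram of approximation rates for deep neural networks, *NeurIPS* 2020; arXiv:1906.09477.

[19] S. Zhang, J. Lu, H. Zhao, Deep network approximation: beyond ReLU to diverse activation functions, *J. Mach. Learn. Res.* 25 (2024); arXiv:2307.06555.

## Appendix: Proof of Remark 4.3

We keep the notation of §4.2 and replace the limit $\delta\to0$ by a quantitative argument. Call a quantity *moderate* if it is at most $2^{n^C}$. Call a set in at most $n^C$ real variables *simple* if it is a Boolean combination of sign conditions on moderately many polynomials of moderate degree. The coefficients of these polynomials are arbitrary.

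Eliminating one block of quantifiers from a formula with $a$ polynomials of degree $d\ge2$ in $b$ variables leaves at most $(ad)^{O(b^2)}$ polynomials of degree $d^{O(b)}$ [4, Chapter 14]. Hence simple sets remain simple after a bounded number of such eliminations. A simple set meets any line in moderately many intervals and points.

The number $A_0$ of ReLU architectures satisfying (4.4) and $\ell\le N$ is moderate. Fix one of them, and fix $\delta>0$. For each $q$, the set of pairs $(\theta,\eta)$ for which $S_\eta$ resolves $J_q(\theta,\delta)$ is closed and simple: one quantifies over two inputs and the corresponding values of the neurons. Since $|Q|$ is moderate, the set of pairs for which at least half of the intervals are resolved is also closed and simple.

Let $\mathcal B\subset\Theta$ consist of the $\theta$ over which this last set has a nonempty fibre. For $\theta\in\mathcal B$, let $\eta(\theta)$ be the lexicographically first point of least norm in the fibre, and let $Q(\theta)$ index the intervals that $S_{\eta(\theta)}$ resolves. For $q\in Q(\theta)$, let $y_q(\theta,\lambda)$ be the first point of $J_q(\theta,\delta)$ at which $S_{\eta(\theta)}=\lambda$.

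On $\Omega:=\Theta\times(1/3,2/3)$, put $\varepsilon_q:=y_q-\xi_q$ where this is defined, and $\varepsilon_q:=0$ elsewhere. Then $|\varepsilon_q|\le\delta$, and $\varepsilon_q$ has a simple graph.

Let $\alpha$ be a multi-index with entries in $\{0,1\}$ and $|\alpha|\le k$. Let $\varepsilon_q^\alpha$ be the limit, where it exists, of the corresponding iterated difference quotient in $\theta$ with a common step. This quotient involves at most $2^k\le n$ values of $\varepsilon_q$. So $\varepsilon^\alpha_q$ has a simple graph, with bounds uniform in $q$, $\alpha$, and $\delta$. It equals $\partial^\alpha\varepsilon_q$ on the open set of full measure where $\varepsilon_q$ is smooth.

Let $A>1$. On a line parallel to a $\theta$-axis, consider the points where $|\varepsilon_q^\alpha|\le\delta A^{|\alpha|}$ and where the derivative of $\varepsilon_q^\alpha$ along the line exists and exceeds $\delta A^{|\alpha|+1}$ in modulus. These points form moderately many intervals and points. By the mean value theorem, each interval has length at most $2/A$.

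We apply Fubini's theorem and sum over $q$, $\alpha$, and the axes. Induction on $|\alpha|$ then gives a moderate $A$, independent of $\delta$, such that
$$|\partial^\alpha\varepsilon_q|\le\delta A^k\qquad\text{for all these }q\text{ and }\alpha \tag{A.1}$$
outside a subset of $\Omega$ of relative measure less than $1/(2A_0)$.

Suppose that $\mathcal B$ has relative measure at least $1/(2A_0)$ in $\Theta$. All the objects above are semialgebraic. Hence, near almost every point of $\mathcal B\times(1/3,2/3)$, the set $Q(\theta)$ and the signs of all neuron arguments at the inputs $y_q$ are constant, and $\eta$ and the $y_q$ are smooth. Choose such a point $(\theta_0,\lambda_0)$ at which (A.1) holds. The construction of chains in §3.2 applies there. It shows that the matrix $\mathbf M$ formed from the Taylor coefficients of the $y_q$, $q\in Q(\theta_0)$, has rank at most $\binom{V+D}{D}$.

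By §4.2 and (3.7), the corresponding rows of $\mathbf M(\xi)$ contain $\tau^s$ times an identity matrix of size greater than $\binom{V+D}{D}$. This submatrix has size at most $|Q|$, and its columns involve only multi-indices with entries in $\{0,1\}$. If $\delta A^k\le1$, then by (A.1) its entries change by at most $s2^s\delta A^k$ when $\xi_q$ is replaced by $y_q$. It therefore remains invertible if
$$|Q|\,s2^s\,\delta A^k<\tau^s .$$
Choose $\delta<\tau^2/4$ to be a power of two that satisfies this inequality, with $1/\delta$ moderate. This contradicts the rank bound, so each set $\mathcal B$ has relative measure less than $1/(2A_0)$.

Some $\theta\in\Theta$ therefore lies outside all $A_0$ of these sets. The first derivatives of the $\xi_q$ are bounded by $1$ on $\Theta$. Hence there is a dyadic point $\theta'\in\Theta$ with moderate denominators such that $J_q(\theta',\delta/2)\subset J_q(\theta,\delta)$ for all $q$. The comb determined by $\theta'$ and $\delta/2$ satisfies Theorem 4.1, and all weights of its sparse network are rational numbers with at most $n^C$ bits. $\square$
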